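\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyp}[theo]{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\bar{\mathcal{D}}}
\newcommand{\BL}{\mathrm{BL}}

\begin{document}

\title{A short proof of discretization error bounds for impulse control of
partially observed piecewise deterministic Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cleynen and de Saporta approximate a finite-horizon impulse control problem for
a hidden piecewise deterministic Markov process, without boundary jumps, by
discretizing the state space and then the space of beliefs. For bounded
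Lipschitz data, they bound the error of each step by a multiple of the mesh of
its grid. We give a short proof of both bounds that uses no estimate on the
filter. It needs neither a bound on the number of jumps nor a lower bound on
the noise density. With the Euclidean distance on beliefs, our second constant
is proportional to the square root of the size of the first grid, and we show
that this dependence is unavoidable. When the initial state belongs to the
first grid, the same argument bounds the loss of their candidate strategy.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A physician who schedules blood tests, or an engineer who schedules
inspections, has to steer a system that may change regime unnoticed between two
noisy measurements. Optimal decisions in such situations can rarely be computed
exactly. One solves a finite model instead, and then needs to know how much was
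lost in the replacement.

Piecewise deterministic Markov processes (PDMPs), introduced by Davis
\cite{Davis84}, are natural models for these systems. Their impulse control
goes back to \cite{CD89}, and a numerical method for the fully observed case
can be found in \cite{dSD12}. Noisy observations with known jump times are
treated in \cite{BL18,BdSD13}. For hidden jump times, Cleynen and de Saporta
\cite{CdS} write the problem as a partially observed Markov decision process
(POMDP). They place a grid $\Omega$ on the hidden states and a grid $\Gamma$ on
the beliefs over $\Omega$. Their main result, \cite[Theorems 3.10 and
3.11]{CdS}, is that each grid changes the value function by at most a constant
times its mesh.

The proof in \cite{CdS} goes through sixteen auxiliary statements. It expands
the transition kernel of the PDMP according to the number of jumps, which is
assumed bounded. It then establishes Lipschitz estimates for the exact and
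approximate filters, for the associated kernels on beliefs and for the costs,
and compares the exact objects with the approximate ones. The denominator in
Bayes' formula is controlled by a lower bound on the noise density and a
restriction on the beliefs.

Our main contribution is a proof with three auxiliary statements, none of which
compares two filters. First, the transition kernel preserves bounded Lipschitz
functions, because it is an average of products of a Poisson number of
operators that do. Second, the value function is a minimum of linear functions
of the belief, one for each policy. The Bayes denominator cancels in this
representation, and the bound for $\Gamma$ follows from it using only the
boundedness of the costs. Third, the cost of a fixed policy is a Lipschitz
function of the \emph{hidden state}, so that projecting on $\Omega$ changes it
little. This gives the bound for $\Omega$.

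These ideas all have precedents. The first uses the thinning construction of
Lewis and Shedler \cite{LS79}; see \cite{LTT16} for PDMPs. The second is the
$\alpha$-vector representation of Smallwood and Sondik \cite{SS73}, extended to
continuous states in \cite{PVSP06}. The resulting $\ell^1$-Lipschitz property
of the value function is a standard tool for belief grids, see \cite{HLR07}.
The closest work to the third is that of Kara, Bayraktar and Y\"uksel
\cite[Section 3]{KBY24}. They compare a discounted POMDP with a cell-averaged
discretization policy by policy, and deduce that the optimal policy of the
discretized model is nearly optimal. Proposition \ref{prop:policy} below is a
counterpart of their Lemma 2. The Lipschitz continuity of the transition kernel
is a hypothesis there, and the belief grid is not part of that estimate.
Related bounds are obtained in \cite{DKY25} by comparing kernels on beliefs.
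What we add is the observation that these elementary arguments replace the
whole error analysis of \cite{CdS}, under weaker assumptions. They are all
proved here, and no result of \cite{CdS} is used.

One point in the statement requires care. The constant in
\cite[Theorem 3.11]{CdS} is described in terms of the horizon, the time step
and the regularity constants, with no mention of the grid $\Omega$, which is
fixed at that stage. Ours contains the factor $\sqrt{n_\Omega}$, where
$n_\Omega$ is the size of $\Omega$. Proposition \ref{prop:example} shows that
this order is optimal, so that the theorem is false if it is read as uniform in
$\Omega$. The factor disappears when the mesh is measured in $\ell^1$.
Finally, as a by-product, we bound the loss of the candidate strategy of
\cite{CdS}, started from a point of $\Omega$. Its near optimality is left open
there.

Section \ref{sec:statement} recalls the control problem. Section
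\ref{sec:strategy} contains the assumptions, the numerical scheme and the
results. Section \ref{sec:example} is devoted to the factor $\sqrt{n_\Omega}$,
and Section \ref{sec:conclusion} concludes. The error bounds are proved in
Appendix \ref{app}.

\section{Problem statement}\label{sec:statement}

We describe the hidden process first, and then the policies and their costs.

\subsection{Controlled hidden PDMPs}

Let $M$ be a finite set of modes and $E=\{(m,\mathtt x): m\in M,\ \mathtt x\in
E_m\}$, where the $E_m$ are bounded Borel subsets of a finite-dimensional
normed space. For $x,z\in E$, the distance $\|x-z\|$ is that of the second
coordinates if the modes agree, and $+\infty$ otherwise.

Each control $\ell$ in a finite set $L$ determines a PDMP on $E$ through three
Borel characteristics: a mode-preserving flow $\Phi^\ell$ with
$\Phi^\ell(x,0)=x$, an intensity $\lambda^\ell\geq0$ and a Markov kernel
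$Q^\ell$. Started at $x$, the process follows $\Phi^\ell(x,\cdot)$ until a time
with survival function $\exp(-\int_0^t\lambda^\ell(\Phi^\ell(x,s))ds)$. It then
jumps according to $Q^\ell$ and starts afresh. As in \cite{CdS}, there are no
boundary jumps.

The horizon is $H=N\delta$, and interventions take place at dates in
$\W=\{0,\delta,\dots,H\}$. Let $\T\subset\W\setminus\{0\}$ be the set of
possible lapses and $\bar\delta=\max\T$. At date $w<H$, the controller picks
$d=(\ell,r)$ in a non-empty set $\K(w)\subset\{(\ell,r)\in L\times\T: w+r\le
H\}$. The process runs under control $\ell$ for a time $r$, moving from $x$ to
a point $x'$ whose law is denoted by $P(dx'|x,d)$, or $P_d$ for short. The cost
$c(x,d,x')$ is incurred, and the controller observes $F(x')+\epsilon$, where
$\epsilon$ is an independent noise with density $f$. Observations lie in a
compact interval $I$, so that
\[
g(x',y)=f(y-F(x'))\qquad\text{satisfies}\qquad \int_I g(x',y)\,dy=1 .
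\]
A terminal cost $C$ is paid at the end. All these functions are Borel.

\subsection{Policies of the partially observed problem}

A \emph{stage} is a pair $(n,w)$ made of a step $0\le n\le N$ and a date
$w\in\W$. It is \emph{terminal} if $n=N$ or $w=H$. We stop at a terminal stage
and pay $C$. This is equivalent to the use of a cost-free cemetery state in
\cite{CdS}.

A \emph{policy} from $(n,w)$ selects, at each step $k\geq n$ until a terminal
stage, an admissible decision that is a Borel function of the observations
$y_{n+1},\dots,y_k$. Let $\Pi_{n,w}$ be the set of these policies. At a
terminal stage it contains only the empty policy. Otherwise, $\pi\in\Pi_{n,w}$
consists of a first decision $d=(\ell,r)$ and of a continuation
$\pi_y\in\Pi_{n+1,w+r}$ for each value $y$ of the next observation.

Let $\alpha^\pi(x)$ be the expected cost of $\pi$ when the current hidden state
is $x$. Thus $\alpha^\pi=C$ at a terminal stage, and otherwise
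\begin{equation}\label{eq:alpha}
\alpha^\pi(x)=\int_E\Big[c(x,d,x')+\int_I g(x',y)\,\alpha^{\pi_y}(x')\,dy\Big]
P(dx'|x,d).
\end{equation}
Unrolling this recursion gives an iterated integral of a Borel function, so
$(x,y)\mapsto\alpha^{\pi_y}(x)$ is Borel. The value of the problem started at
$x_0$ is $V(x_0)=\inf_{\pi\in\Pi_{0,0}}\alpha^\pi(x_0)$.

\section{Approximation scheme and assumptions}\label{sec:strategy}

After listing the assumptions, we recall the dynamic programming equations and
their two discretizations from \cite{CdS}. Each error bound is stated after the
corresponding construction.

\subsection{Regularity assumptions}

For $h:E\to\mathbb R$, let $\|h\|$ be its supremum norm, $[h]$ its Lipschitz
constant within modes, and $\|h\|_\BL=\|h\|+[h]$.

\begin{hyp}\label{H-dyn}
There are constants $[\Phi]\geq1$, $\|\lambda\|>0$, $[\lambda]$ and $[Q]$ such
that, for all $\ell\in L$, $t\le\bar\delta$, $x,z\in E$ and $h$ with
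$\|h\|_\BL<\infty$,
\[
\|\Phi^\ell(x,t)-\Phi^\ell(z,t)\|\le[\Phi]\,\|x-z\|,\quad
\lambda^\ell\le\|\lambda\|,\quad [\lambda^\ell]\le[\lambda],\quad
[Q^\ell h]\le[Q]\,\|h\|_\BL .
\]
\end{hyp}

\begin{hyp}\label{H-obs}
There is a constant $L_f$ such that $\int_I|g(x,y)-g(z,y)|\,dy\le L_f\|x-z\|$
for all $x,z$ in the same mode.
\end{hyp}

\begin{hyp}\label{H-bound}
The costs are bounded: $0\le c\le B_c$ and $0\le C\le B_C$. We write
$B=B_C+NB_c$.
\end{hyp}

\begin{hyp}\label{H-lip}
The function $C$ is $L_C$-Lipschitz, and $c(x,d,x')$ is $L_c$-Lipschitz in each
of $x$ and $x'$.
\end{hyp}

These conditions follow from those of \cite{CdS}. Assumption \ref{H-dyn} is
implied by Assumptions 3.1--3.4 there, Assumption \ref{H-obs} by Assumption 3.6
there, and the last two restate Assumption 3.7 there. We have dropped the bound
on the number of jumps, the Lipschitz continuity of the flow in time, and the
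bounds $0<\underline f\le g\le\overline f$. The removal of $\underline f$ is
useful: if every $g(x,\cdot)$ is a positive probability density on $I$, then
$\{f>0\}=I-F(x)$ up to a null set for every $x$, which forces $F$ to be
constant.

\subsection{Dynamic programming on the belief space}

Let $\X'=\mathcal P(E)\times I\times\W$, where $\mathcal P(E)$ is the set of
probability measures on $E$, and write $\theta(h)=\int h\,d\theta$. For a
belief $\theta$ and a decision $d$, the predicted law is $\theta P_d=\int
P(\cdot|x,d)\theta(dx)$. The density $q$ of the next observation and the
updated belief $\Psi$ are given by
\begin{equation}\label{eq:bayes}
q(y|\theta,d)=\theta P_d\big(g(\cdot,y)\big),\qquad
q(y|\theta,d)\,\Psi(\theta,y,d)(dx')=g(x',y)\,\theta P_d(dx').
\end{equation}
Where $q$ vanishes we take $\Psi=\theta P_d$, and \eqref{eq:bayes} still holds.
For a state $\xi\in\X'$ with belief $\theta$ and date $w$, and for
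$d=(\ell,r)\in\K(w)$, put
\begin{align*}
c'(\xi,d)&=\iint c(x,d,x')P(dx'|x,d)\,\theta(dx),\\
R'\varphi(\xi,d)&=\int_I\varphi\big(\Psi(\theta,y,d),y,w+r\big)\,
q(y|\theta,d)\,dy .
\end{align*}
The value functions are $v'_n(\xi)=\theta(C)$ if $(n,w)$ is terminal, and
otherwise
\begin{equation}\label{eq:DP}
v'_n(\xi)=\min_{d\in\K(w)}u_n(\xi,d),\qquad
u_n(\xi,d)=c'(\xi,d)+R'v'_{n+1}(\xi,d).
\end{equation}
All these maps are Borel. Lemma \ref{lem:rep} shows in particular that
$v'_0(\xi_0)=V(x_0)$ for the initial state $\xi_0=(\delta_{x_0},y_0,0)$.

\subsection{Approximations of the value function}

\subsubsection{First discretization}

Let $\Omega\subset E$ be a grid of $n_\Omega$ points that meets every mode, and
let $p_\Omega:E\to\Omega$ be a Borel nearest-neighbor projection. Its fibers
are the Voronoi cells. If $\D$ is their largest diameter, then
$\|x-p_\Omega(x)\|\le\D$ for all $x$. Let $\bar P(\cdot|x,d)$ be the image of
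$P(\cdot|x,d)$ under $p_\Omega$. Substituting $\bar P$ for $P$ in
\eqref{eq:alpha}--\eqref{eq:DP} defines $\bar\alpha^\pi$, $\bar\Psi$, $\bar
c'$, $\bar R'$, $\bar u_n$ and $\bar v'_n$.

\begin{theo}\label{th1}
Under Assumptions \ref{H-dyn} to \ref{H-lip}, for all $0\le n\le N$ and
$\xi\in\X'$,
\[
|v'_n(\xi)-\bar v'_n(\xi)|\le A_n\D .
\]
Here $A_n=\sum_{k=n}^{N-1}b_k$, so that $A_N=0$, with
\begin{gather*}
a_N=L_C,\qquad b_n=L_c+a_{n+1}+BL_f,\qquad a_n=L_c+C_P(B+b_n),\\
C_P=[\Phi]\exp\Big(\bar\delta\,[\Phi]\big(\|\lambda\|(1+[Q])+2[\lambda]\big)\Big).
\end{gather*}
\end{theo}

This contains \cite[Theorem 3.10]{CdS}, which concerns a subset of the beliefs
carried by $\Omega$. See Appendix \ref{app:first} for the proof.

\subsubsection{Second discretization}

Let $\bar\X'$ be a Borel subset of $\mathcal P(\Omega)\times I\times\W$ that is
\emph{stable}: if it contains a state with belief $\theta$ and date $w<H$, then
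it contains $(\bar\Psi(\theta,y,d),y,w+r)$ for all $y\in I$ and
$d=(\ell,r)\in\K(w)$. The whole space is stable. The set used in \cite{CdS}
requires the initial mode to have mass at least $(\underline f/\overline
f)^{w/\delta}e^{-w\|\lambda\|}$ at each date $w\ge\delta$, starting from mass
$1$ at date $0$. It is stable under the assumptions made there, because
prediction multiplies this mass by at least $e^{-r\|\lambda\|}$, a lower bound
on the probability of no jump, and correction multiplies it by at least
$\underline f/\overline f$.

The distance between $(\theta,y,w)$ and $(\theta',y',w')$ is
$\|\theta-\theta'\|_2+|y-y'|$ if $w=w'$, and $+\infty$ otherwise. Let
$\Gamma\subset\bar\X'$ be a finite grid that meets every date occurring in
$\bar\X'$. Let $p_\Gamma:\bar\X'\to\Gamma$ be a Borel nearest-neighbor
projection and $\Db$ the largest diameter of its fibers. Let $\eta$ be the
supremum over $\xi\in\bar\X'$ of the $\ell^1$ distance between the beliefs of
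$\xi$ and $p_\Gamma(\xi)$. The Cauchy--Schwarz inequality gives
$\eta\le\sqrt{n_\Omega}\,\Db$.

For $\rho=(\theta,y,w)\in\Gamma$, put $\hat v'_n(\rho)=\theta(C)$ if $(n,w)$ is
terminal, and otherwise
\[
\hat v'_n(\rho)=\min_{d\in\K(w)}\hat u_n(\rho,d),\qquad
\hat u_n(\rho,d)=\bar c'(\rho,d)+\bar R'(\hat v'_{n+1}\circ p_\Gamma)(\rho,d).
\]
The last term is the finite sum denoted by $\hat R'\hat v'_{n+1}(\rho,d)$ in
\cite{CdS}.

\begin{theo}\label{th2}
Under Assumption \ref{H-bound}, for all $0\le n\le N$ and $\rho\in\Gamma$,
\[
|\hat v'_n(\rho)-\bar v'_n(\rho)|\le\tfrac12(N-n)B\,\eta
\le\tfrac12(N-n)B\sqrt{n_\Omega}\;\Db .
\]
\end{theo}

This is \cite[Theorem 3.11]{CdS}, with the dependence on $\Omega$ made
explicit. See Appendix \ref{app:second} for the proof.

\subsection{Candidate strategy}

Suppose that $x_0\in\Omega$ and $\xi_0\in\bar\X'$. The candidate strategy
$\hat\pi\in\Pi_{0,0}$ of \cite{CdS} starts from $\xi_0$ and applies $\bar\Psi$
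to the actual observations, which produces states $\xi_n\in\bar\X'$. At step
$n$ it plays a minimizer of $\hat u_n(p_\Gamma(\xi_n),\cdot)$. Here and below,
ties are broken by a fixed order on the decisions.

\begin{cor}\label{cor}
Under Assumptions \ref{H-dyn} to \ref{H-lip}, if $x_0\in\Omega$ and
$\xi_0\in\bar\X'$, the cost of $\hat\pi$ in the original POMDP satisfies
\[
0\le\alpha^{\hat\pi}(x_0)-V(x_0)\le 2A_0\D+\tfrac12N(N+3)B\,\eta .
\]
\end{cor}

The proof is in Appendix \ref{app:cor}.

\section{Example of dependence on the first grid}\label{sec:example}

The following example is not used in the proofs. It shows that the order
$\sqrt{n_\Omega}$ in Theorem \ref{th2} cannot be improved.

\begin{prop}\label{prop:example}
There is a model with $N=2$, satisfying all the assumptions of \cite{CdS}, with
the following property. For every $k\geq1$, there are grids $\Omega$ and
$\Gamma$ with $n_\Omega=2k+1$, and a point $\rho\in\Gamma$, such that
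\[
\Db\le\frac4{\sqrt{n_\Omega-1}}\qquad\text{and}\qquad
\hat v'_1(\rho)-\bar v'_1(\rho)=\frac18 .
\]
\end{prop}

\begin{proof}
Take a single control, $\delta=1$, $\T=\{1\}$ and a constant flow. The initial
mode $0$ consists of one point $o$, and $E_1=[0,1]$. From $o$, the process
jumps at rate $\log2$ to a uniform point of mode $1$. In mode $1$ the rate is
$0$ and $Q=\delta_o$. Let $F=0$, let $f$ be the indicator of $I=[0,1]$, and let
$c=0$, $C(o)=0$ and $C(1,\mathtt x)=\mathtt x$. There is at most one jump,
$g=1$, and all the data are bounded and Lipschitz within modes.

Let $\Omega$ consist of $o$ and the midpoints of $2k$ equal subintervals of
$E_1$. The set $\bar\X'$ of \cite{CdS} has sections $\Theta_w\times I$, where
$\Theta_w=\{\theta\in\mathcal P(\Omega):\theta(\{o\})\geq2^{-w}\}$. Define
$\mu,\mu^*\in\Theta_2$ by giving mass $1/2$ to $o$ and spreading the rest
uniformly, over all the midpoints for $\mu$ and over the $k$ largest ones for
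$\mu^*$. Then
\[
\mu(C)=\tfrac14,\qquad\mu^*(C)=\tfrac38,\qquad
s:=\|\mu-\mu^*\|_2=(8k)^{-1/2}.
\]
Choose finite $s$-nets $J\subset I$ and $G_w\subset\Theta_w$, with
$\delta_o\in G_1$. Delete from $G_2$ the points at distance at most $s$ from
$\mu$, and then insert $\mu^*$. Now $G_2$ is a $3s$-net, and $\mu^*$ is its
unique nearest point to $\mu$. For $\Gamma=\bigcup_wG_w\times J\times\{w\}$,
every state is within $4s$ of $\Gamma$, so $\Db\le8s=4/\sqrt{2k}$.

Let $\rho=(\delta_o,y,1)$ with $y\in J$. Whatever the observation, the next
belief is $\mu$. The projected state has belief $\mu^*$, since the grid is a
product and the distance is a sum. Hence $\bar v'_1(\rho)=\mu(C)$ and
$\hat v'_1(\rho)=\mu^*(C)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The error of the first discretization is governed by the regularity of the
policy costs in the hidden state, and that of the second by their size. The
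filter is needed to define the scheme, but its regularity plays no role in the
analysis. Our constants $A_n$ may grow exponentially with the horizon. Boundary
jumps, which can destroy the Lipschitz continuity of the transition kernel, are
not covered.

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Regularity of operator $P$}

\begin{lem}\label{lem:P}
Under Assumption \ref{H-dyn}, $\|P_dh\|_\BL\le C_P\|h\|_\BL$ for every
$d=(\ell,r)\in L\times\T$ and every $h$ with $\|h\|_\BL<\infty$.
\end{lem}

\begin{proof}
We omit $\ell$. Put $\chi=\lambda/\|\lambda\|\in[0,1]$ and define the Markov
operators
\[
T_th=h\circ\Phi(\cdot,t),\qquad Uh=\chi\,Qh+(1-\chi)h .
\]
For $t\le\bar\delta$ we have $\|T_th\|_\BL\le[\Phi]\|h\|_\BL$. Moreover
$\|Uh\|\le\|h\|$ and $[Uh]\le[Qh]+[h]+2[\chi]\|h\|$, so that
$\|Uh\|_\BL\le\kappa\|h\|_\BL$ with $\kappa=1+[Q]+2[\lambda]/\|\lambda\|$.

Let $S_1<S_2<\cdots$ be a Poisson process of rate $\|\lambda\|$, with $\nu$
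points in $[0,r]$. Follow the flow from $x$. Accept each $S_i$ with probability
$\chi$, evaluated at the current position, and jump according to $Q$ if it is
accepted. The first accepted time is the first point of a thinned Poisson
process of intensity $\lambda(\Phi(x,t))$, and the construction then starts
afresh by the strong Markov property. It therefore produces the PDMP.
Conditioning on the $S_i$ gives
\[
P_dh(x)=\mathbb E\big[T_{S_1}U\,T_{S_2-S_1}U\cdots U\,T_{r-S_\nu}h\,(x)\big],
\]
where the product is $T_r$ if $\nu=0$. It has $\nu$ factors $U$ and $\nu+1$
flow factors. Hence $P_d$ multiplies the norm $\|\cdot\|_\BL$ by at most
\[
\mathbb E\big[[\Phi]^{\nu+1}\kappa^\nu\big]
=[\Phi]\exp\big(r\|\lambda\|([\Phi]\kappa-1)\big)\le C_P.\qedhere
\]
\end{proof}

\subsection{Representation of the value functions}

\begin{lem}\label{lem:rep}
Under Assumption \ref{H-bound}, every $\pi\in\Pi_{n,w}$ satisfies
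$0\le\alpha^\pi\le B_C+(N-n)B_c\le B$. For $\xi\in\X'$ with belief $\theta$ and
date $w$,
\[
v'_n(\xi)=\min_{\pi\in\Pi_{n,w}}\theta(\alpha^\pi).
\]
If $(n,w)$ is not terminal, $u_n(\xi,d)$ is the same minimum restricted to the
policies with first decision $d$. The same statements hold for
$\bar\alpha^\pi$, $\bar v'_n$ and $\bar u_n$, with the same sets of policies.
\end{lem}

\begin{proof}
The bound follows from \eqref{eq:alpha} by backward induction. At a terminal
stage, $v'_n(\xi)=\theta(C)=\theta(\alpha^\pi)$. Otherwise, let $d=(\ell,r)$ be
the first decision of $\pi$, and write $\theta_y=\Psi(\theta,y,d)$ and
$\xi_y=(\theta_y,y,w+r)$. Integrating \eqref{eq:alpha} against $\theta$ and
using \eqref{eq:bayes}, we get
\[
\theta(\alpha^\pi)=c'(\xi,d)+\int_I\theta_y(\alpha^{\pi_y})\,q(y|\theta,d)\,dy,
\]
that is,
\begin{equation}\label{eq:excess}
\theta(\alpha^\pi)=u_n(\xi,d)
+\int_I\big\{\theta_y(\alpha^{\pi_y})-v'_{n+1}(\xi_y)\big\}\,q(y|\theta,d)\,dy .
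\end{equation}
By backward induction the braces are non-negative, so
$\theta(\alpha^\pi)\geq u_n(\xi,d)\geq v'_n(\xi)$. Now consider the policy that
updates the state from $\xi$ with $\Psi$ and plays a minimizer in \eqref{eq:DP}
at every step after the first. It is Borel because there are finitely many
decisions. By the same induction, the braces vanish for this policy. Its cost
is thus $u_n(\xi,d)$, which equals $v'_n(\xi)$ when the first decision is also
a minimizer.

We have only used that $P$ is a Markov kernel, so the argument applies to
$\bar P$.
\end{proof}

\subsection{Error bound for the first discretization}\label{app:first}

\begin{prop}\label{prop:policy}
Under Assumptions \ref{H-dyn} to \ref{H-lip}, every $\pi\in\Pi_{n,w}$ satisfies
\[
[\alpha^\pi]\le a_n\qquad\text{and}\qquad\|\alpha^\pi-\bar\alpha^\pi\|\le A_n\D .
\]
\end{prop}

\begin{proof}
We use backward induction on $n$. At a terminal stage,
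$\alpha^\pi=\bar\alpha^\pi=C$, and $[C]\le a_N\le a_n$ because $C_P\geq1$.
Otherwise, let $d$ be the first decision of $\pi$. Denote the bracket in
\eqref{eq:alpha} by
\[
h_x(x')=c(x,d,x')+\int_Ig(x',y)\,\alpha^{\pi_y}(x')\,dy ,
\]
and define $\bar h_x$ in the same way from $\bar\alpha^{\pi_y}$. Then
\[
\alpha^\pi(x)=P_dh_x(x),\qquad\bar\alpha^\pi(x)=P_d(\bar h_x\circ p_\Omega)(x).
\]
The bound in Lemma \ref{lem:rep}, Assumptions \ref{H-obs} and \ref{H-lip}, and
the induction hypothesis give
\[
\|h_x\|\le B,\qquad [h_x]\le L_c+a_{n+1}+BL_f=b_n,\qquad
\|h_x-\bar h_x\|\le A_{n+1}\D .
\]
The three terms of $b_n$ come from varying $x'$ in $c$, in $\alpha^{\pi_y}$ and
in $g$. For $x,z$ in the same mode, $\|h_x-h_z\|\le L_c\|x-z\|$, so Lemma
\ref{lem:P} yields
\[
|\alpha^\pi(x)-\alpha^\pi(z)|\le\|h_x-h_z\|+[P_dh_z]\,\|x-z\|
\le\big(L_c+C_P(B+b_n)\big)\|x-z\|=a_n\|x-z\| .
\]
Since $p_\Omega$ moves each point by at most $\D$,
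\[
|\alpha^\pi(x)-\bar\alpha^\pi(x)|\le\|h_x-h_x\circ p_\Omega\|+\|h_x-\bar h_x\|
\le(b_n+A_{n+1})\D=A_n\D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma \ref{lem:rep}, $v'_n(\xi)$ and $\bar v'_n(\xi)$ are the minima of
$\theta(\alpha^\pi)$ and $\theta(\bar\alpha^\pi)$ over the same set of
policies. By Proposition \ref{prop:policy}, these quantities differ by at most
$A_n\D$ for each policy.
\end{proof}

\subsection{Error bound for the second discretization}\label{app:second}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $\varepsilon=B\eta/2$. If $0\le h\le B$ and
$\theta,\theta'\in\mathcal P(\Omega)$, then
\[
|\theta(h)-\theta'(h)|=|(\theta-\theta')(h-B/2)|\le\tfrac12B\|\theta-\theta'\|_1 .
\]
A state $\xi\in\bar\X'$ and its projection have the same date, hence the same
policies. Taking $h=\bar\alpha^\pi$ and minimizing as in Lemma \ref{lem:rep},
we obtain
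\begin{equation}\label{eq:proj}
|\bar v'_n(\xi)-\bar v'_n(p_\Gamma(\xi))|\le\varepsilon,\qquad
|\bar u_n(\xi,d)-\bar u_n(p_\Gamma(\xi),d)|\le\varepsilon,
\end{equation}
where the second inequality concerns non-terminal stages.

We show by backward induction that $|\hat v'_n-\bar v'_n|\le(N-n)\varepsilon$
on $\Gamma$. The difference is zero at a terminal stage. Otherwise, the
stability of $\bar\X'$, the induction hypothesis and \eqref{eq:proj} give
\begin{equation}\label{eq:uhat}
|\hat u_n(\rho,d)-\bar u_n(\rho,d)|
\le\sup_{\xi\in\bar\X'}|\hat v'_{n+1}(p_\Gamma(\xi))-\bar v'_{n+1}(\xi)|
\le(N-n-1)\varepsilon+\varepsilon .
\end{equation}
It remains to minimize over $d$.
\end{proof}

\subsection{Error bound for the candidate strategy}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor}]
At a non-terminal stage, \eqref{eq:proj} and \eqref{eq:uhat} show that
$\hat u_n(p_\Gamma(\xi),\cdot)$ and $\bar u_n(\xi,\cdot)$ differ by at most
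$(N-n+1)\varepsilon$. The decision $d$ that $\hat\pi$ takes in state $\xi$ at
step $n$ therefore satisfies
\[
\bar u_n(\xi,d)\le\bar v'_n(\xi)+2(N-n+1)\varepsilon .
\]
Since $\hat\pi$ updates its state with $\bar\Psi$, we can iterate
\eqref{eq:excess}, written for $\bar P$, to get
\[
\bar\alpha^{\hat\pi}(x_0)-\bar v'_0(\xi_0)
\le\sum_{n=0}^{N-1}2(N-n+1)\varepsilon=N(N+3)\varepsilon .
\]
Finally, $\alpha^{\hat\pi}(x_0)\le\bar\alpha^{\hat\pi}(x_0)+A_0\D$ by
Proposition \ref{prop:policy}, and $\bar v'_0(\xi_0)\le V(x_0)+A_0\D$ by
Theorem \ref{th1}. The lower bound holds by the definition of $V$.
\end{proof}

\end{document}
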